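# In-Context Linear Regression Through the Interpolation Threshold: Exact Risks and the Limits of Gaussian Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear attention model pretrained on a finite pool of regression tasks has two risks: one on tasks from the pool (retrieval) and one on new tasks (learning). For a feature-selection model with $p^2$ parameters and $N$ training prompts, formulas for both are known for a Gaussian surrogate of the data, with isotropic covariances and $N/p^2$ bounded away from one. We analyze the model itself, with non-isotropic covariances, at every distance $k=|N-p^2|$ from the interpolation threshold. The formulas hold in relative error if and only if $k\to\infty$. For fixed $k$, both risks have order $p^2$ and are asymptotically explicit multiples of a single $1/\chi^2_{k+1}$ variable. We also find the law of this peak for an arbitrary pool with bounded second moment. Its scale is set by a reweighted task distribution, and Gaussian equivalence can be wrong by an arbitrarily large factor.

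## 1 Introduction

In in-context learning (ICL), a pretrained model reads a few labeled examples and labels a new query with its weights frozen. When pretraining uses a finite pool of tasks, the model can be tested in two ways (Pan et al., 2023):

- **Retrieval (in-distribution, ID).** The prompt is new, but its task belongs to the pool.
- **Learning (out-of-distribution, OOD).** The task is new as well.

The paper *In-Context Benign Overfitting*, cited as ICBO (2026), studies how both risks depend on model size. It trains linear attention on $p$ of the $d$ input coordinates, and its two main theorems give the limiting risks on either side of the threshold $N=p^2$.

Those theorems have three restrictions. They concern a Gaussian surrogate, and the transfer to the actual model is left open. They assume isotropy. They also exclude $N/p^2\to1$, where the formulas diverge. This leaves a question: *what are the risks of the actual model along the whole double descent curve?*

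**Contributions.** Theorem 1 proves risk formulas for the actual model whenever $|N-p^2|\to\infty$, however slowly. It contains the limits of ICBO (2026) as a special case. Theorem 2 covers the remaining sample sizes, where the risks are random. Theorem 3 treats the peak for general task pools, where matching second moments no longer gives the right answer.

## 2 Problem Setup

**Data Model.** A prompt for task $w$ has $T$ pairs $(x_t,y_t)$ and a query $x_q$. The inputs are independent $\mathcal N(0,\Sigma_x)$ vectors in $\mathbb R^d$. Each label, including $y_q$, is $w^\top x$ plus independent $\mathcal N(0,\sigma_n^2)$ noise.

**Training Data.** Each of $N$ independent prompts uses a uniformly chosen task from a pool $w_1,\dots,w_M$. A *Gaussian pool* is drawn i.i.d. from $\mathcal N(0,\Sigma_w)$.

**Learning Model.** Fix $\mathcal S\subseteq[d]$ of size $p$, and put $P=p^2$ and $k=|N-P|$. The prediction is $\theta^\top\phi$, where
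$$\phi=d^{3/2}\,\hat w[\mathcal S]\otimes x_q[\mathcal S]\in\mathbb R^P,\qquad \hat w=\frac1T\sum_t y_tx_t .$$
The factor $d^{3/2}$ does not affect the fitted predictor. The estimator $\hat\theta$ is the minimum-norm interpolator if $N\le P$ and the least-squares solution if $N>P$.

For a fresh prompt from task $w$, let $\mathcal L(\theta;w)=\mathbb E(y_q-\theta^\top\phi)^2$ and $\Sigma(w)=\mathbb E\phi\phi^\top$. Averaging over the pool defines $\mathcal L_{\rm ID}$ and $\Sigma_{\rm ID}$. Averaging over $w\sim\mathcal N(0,\Sigma_w)$ defines $\mathcal L_{\rm OOD}$ and $\Sigma_{\rm OOD}$. The symbol $\bullet$ stands for either label. Risks refer to the given $\mathcal S$, and $\mathbb E_{\mathcal S}$ denotes the average over all subsets of size $p$ with the data held fixed.

## 3 Sharp Asymptotics of ID and OOD Risks

Let $d\to\infty$ and assume, for a constant $K$, that
$$\frac pd,\ \frac Md,\ \frac Td,\ \frac N{d^2},\ \sigma_n^2\in[K^{-1},K],\qquad K^{-1}I\preceq d\Sigma_x\preceq KI,\qquad \Sigma_w\preceq KI .\tag{1}$$
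The two covariances need not commute.

Write $\Sigma=\Sigma_{\rm ID}$. For $N<P$, let $\kappa>0$ solve $\operatorname{tr}\Sigma(\Sigma+\kappa)^{-1}=N$. For $N>P$, let $\kappa=0$. Let $\theta_\kappa$ minimize $\mathcal L_{\rm ID}(\theta)+\kappa|\theta|^2$, and set
$$\mathcal R_\bullet=\mathcal L_\bullet(\theta_\kappa)+\mathcal L_{\rm ID}(\theta_\kappa)\,\frac{\operatorname{tr}\Sigma_\bullet\Sigma(\Sigma+\kappa)^{-2}}{N-\operatorname{tr}\Sigma^2(\Sigma+\kappa)^{-2}} .\tag{2}$$
Write $\operatorname{avg}_j=M^{-1}\sum_j$. For positive task weights $\alpha$ with average one, set
$$\Sigma_\alpha=\operatorname{avg}_j\alpha_j\Sigma(w_j),\qquad \Lambda_\bullet(\alpha)=\operatorname{tr}(\Sigma_\bullet\Sigma_\alpha^{-1})\cdot\min_\theta\operatorname{avg}_j\alpha_j\mathcal L(\theta;w_j).$$

**Analysis Framework.** The features are tensor products drawn from a mixture of $M$ tasks, and their quadratic forms do not concentrate (App. A). We prove instead that every vector nearly annihilated by the design is spread evenly over tasks and directions. This lets us exchange training prompts for population risk one at a time, all the way to the threshold. Appendix B gives an overview.

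**Theorem 1** (Over- and Underparameterized Regimes). *For a Gaussian pool, if $k\to\infty$, then*
$$\mathcal L_\bullet(\hat\theta)/\mathcal R_\bullet\xrightarrow{\mathbb P}1 .$$
*If $\liminf k/P>0$, then also $\mathbb E_{\mathcal S}|\mathcal L_\bullet(\hat\theta)-\mathcal R_\bullet|\xrightarrow{\mathbb P}0$.*

**Theorem 2** (Interpolation Peak). *For a Gaussian pool, fixed $k\ge0$ and $\alpha=\mathbf 1$,*
$$\left(\frac{\mathcal L_{\rm ID}(\hat\theta)}{\Lambda_{\rm ID}(\alpha)},\ \frac{\mathcal L_{\rm OOD}(\hat\theta)}{\Lambda_{\rm OOD}(\alpha)}\right)\Rightarrow\frac{(1,1)}{\chi^2_{k+1}} .\tag{3}$$
*The conditional law given the pool has the same limit, in probability. In particular, no function of the pool predicts either risk with vanishing relative error.*

**Theorem 3** (Interpolation Peak, Arbitrary Pool). *Let the pool be deterministic, with $\operatorname{avg}_jw_jw_j^\top\preceq KI$. There are unique positive weights $\alpha$ with average one such that*
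$$\alpha_j\operatorname{tr}\big(\Sigma(w_j)\Sigma_\alpha^{-1}\big)=P\qquad\text{for all }j .\tag{4}$$
*For fixed $k\ge0$, (3) holds with these weights.*

## 4 Consequences and Examples

**The isotropic model.** Take $\Sigma_x=I/d$, $\Sigma_w=I$, fixed $\sigma_n$ and $(N/d^2,M/d,T/d,p/d)\to(\nu,\mu,\tau,\rho)$. Put $c_0=(1+\sigma_n^2)/\tau$ and $W_p=\operatorname{avg}_jw_j[\mathcal S]w_j[\mathcal S]^\top$. Up to vanishing errors,
$$\Sigma=(c_0+W_p)\otimes I,\qquad \Sigma_{\rm OOD}=(1+c_0)I,\qquad \theta_\kappa=d^{-1/2}\operatorname{vec}\big(W_p(W_p+z)^{-1}\big),$$
where $z=c_0+\kappa$.

Let $m$ and $m'$ be the integrals of $(x+z)^{-1}$ and $(x+z)^{-2}$ against the Marchenko–Pastur law with ratio $\rho/\mu$. Put $e_0=\sigma_n^2+1-\rho+\rho c_0$. Then $\mathcal L_\bullet(\theta_\kappa)\to e_\bullet$, where
$$e_{\rm ID}=e_0+\rho[(\kappa^2-c_0^2)m-\kappa z^2m'],\qquad e_{\rm OOD}=e_0+\rho[(1+c_0)z^2m'-2c_0zm].$$
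Our theorems give the following limits. In the first row $\kappa m=1-\nu/\rho^2$, and in the others $\kappa=0$.

| Regime | Quantity | ID limit | OOD limit |
|---|---|---|---|
| $\nu<\rho^2$ | $\mathcal L_\bullet(\hat\theta)$ | $\dfrac{\nu e_{\rm ID}}{\rho^2(\kappa m-\kappa^2m')}$ | $e_{\rm OOD}+\dfrac{(1+c_0)e_{\rm ID}}\kappa$ |
| $\nu>\rho^2$ | $\mathcal L_\bullet(\hat\theta)$ | $\dfrac{\nu e_{\rm ID}}{\nu-\rho^2}$ | $e_{\rm OOD}+\dfrac{(1+c_0)me_{\rm ID}}{\nu/\rho^2-1}$ |
| $\nu=\rho^2$, $k\to\infty$ | $k\mathcal L_\bullet(\hat\theta)/P$ | $e_{\rm ID}$ | $(1+c_0)me_{\rm ID}$ |
| $k$ fixed | $\mathcal L_\bullet(\hat\theta)/P$ | $e_{\rm ID}/\chi^2_{k+1}$ | $(1+c_0)me_{\rm ID}/\chi^2_{k+1}$ |

The first two rows are Theorems 1 and 2 of ICBO (2026), whose parameter $a$ is $1/\kappa$. They now hold for the actual model, with or without the average over $\mathcal S$. At the peak, the OOD-to-ID ratio converges to $(1+c_0)m$, although neither risk concentrates. This ratio exceeds one by Jensen's inequality.

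**Failure of Gaussian equivalence.** If $(\phi,y_q)$ were jointly Gaussian with the same second moments, the peak at $N=P$ would have scale $\Lambda_\bullet(\mathbf 1)$, by (F5) in App. H and rotation invariance.

Now take $p=d$, $\Sigma_x=I/d$ and $\sigma_n=1$. Let the pool consist of $d$ zero tasks and the $d$ coordinate vectors multiplied by $\sqrt{\vartheta d}$. For weights constant on each group, put $y=\operatorname{avg}_j\alpha_j|w_j|^2/d$ and $\psi(y)=y+(y+1)/\tau$. Then $\Sigma_\alpha\sim\psi(y)I$ and
$$\Lambda_\bullet(\alpha)\sim\Big(\frac{y+1}{\psi(y)}-\frac{y^2}{\psi(y)^2}\Big)\operatorname{tr}\Sigma_\bullet .$$
Uniform weights give $y=\vartheta/2$, whereas (4) gives $y\to\vartheta\psi(0)/(\psi(0)+\psi(\vartheta))$. As $\vartheta$ grows, the limiting ratio of the true scale to the Gaussian scale tends to $(2\tau^2+5\tau+4)/4$. This is unbounded in $\tau$.

## 5 Conclusion

For Gaussian pools, the two risks are now determined at every sample size in the proportional regime. For general pools, the peak keeps its shape, but its scale follows the weights (4). Our assumptions exclude noiseless labels and ill-conditioned input covariances. Near the threshold, the results concern a given feature subset rather than the average over subsets.

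## A Related Work

**Linear attention.** Lu et al. (2025) derive ID and OOD curves with all features retained, using partly heuristic arguments. Letey et al. (2025) extend the calculation to general task covariances. Kim et al. (2026) describe the divergence of the limiting formulas through a Landau theory based on the cavity method. Formula (2) has the form familiar from ordinary ridgeless regression (Hastie et al., 2022; Patil et al., 2024). Our contribution there is its proof for this model and its exact range of validity.

**Universality.** The local laws of Fan et al. (2026) and Ma and Misiakiewicz (2026) assume concentration of quadratic forms. Our features violate even the weak version of this condition due to Bai and Zhou (2008). To see this, take the isotropic model in the notation of App. B. Let $A=\Pi\otimes I$, where $\Pi$ projects onto the means $\bar u_j$ of $\delta p$ tasks, for a small constant $\delta$. Then $\operatorname{tr}A\le\delta P$. On those tasks, however, $h^\top Ah\ge cP$ with high probability, where $c$ does not depend on $\delta$. Other limits of Gaussian universality for mixtures are studied by Pesce et al. (2023).

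**Techniques.** The inverse chi-square law is classical for Gaussian designs. The reduction to a small Gaussian matrix by projecting and sampling rows is due to Tao and Vu (2010), for independent entries; see also Nguyen and Vu (2018). Cheng and Montanari (2024) exchange samples for population covariance along a martingale, as we do in App. C. Proposition 1 is in the spirit of the delocalization results of Rudelson and Vershynin (2016). Equation (4) is a task-level version of the normalization of Tyler (1987) and Forster (2002). The determinant bound in Step 2 of App. D is a form of the Ball–Barthe inequality.

## B Overview of Theory

Constants $c,C>0$ do not depend on $d$ or $\mathcal S$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/p$. A subscript $j$ on $\mathbb E$, $\mathbb P$, $\operatorname{Var}$ or an $L^q$ norm means conditioning on task $j$. The standard facts (F1)–(F5) and Lemma 5 are in App. H.

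We identify $v\in\mathbb R^P$ with a $p\times p$ matrix $V$ through $(u\otimes x)^\top v=u^\top Vx$, and put $\|V\|_4^2=\|VV^\top\|_F$. For $G\succeq0$ on $\mathbb R^P$, define symmetric matrices $\Gamma_G(u)$ and $R_G$ by
$$(u\otimes x)^\top G(u\otimes x)=x^\top\Gamma_G(u)x,\qquad \operatorname{tr}\Gamma_G(u)=u^\top R_Gu .$$
Then $\|\Gamma_G(u)\|\le\|G\||u|^2$, $\|R_G\|\le p\|G\|$ and $\operatorname{tr}R_G=\operatorname{tr}G$.

### B.1 The Whitened Model

We condition on a pool with $\|\operatorname{avg}_jw_jw_j^\top\|\le C$. A Gaussian pool has this property w.o.p.

Multiply $x_q[\mathcal S]$ and $\hat w[\mathcal S]$ by $\Sigma_x[\mathcal S,\mathcal S]^{-1/2}$ to obtain $x\sim\mathcal N(0,I_p)$ and $\hat b$. Let $b_j=\mathbb E_jy_qx$ and $\varsigma_j^2=\mathbb E_jy_q^2$. Then $|b_j|^2+\sigma_n^2\le\varsigma_j^2\le C$ and $\|\operatorname{avg}_jb_jb_j^\top\|\le C/d$. Conditioning on the context labels gives
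$$\hat b\mid j,\chi\ \sim\ \mathcal N\big(\chi b_j,\ \chi(\varsigma_j^2I-b_jb_j^\top)/T\big),\qquad \chi=\frac{\sum_ty_t^2}{T\varsigma_j^2}\sim\frac{\chi^2_T}T .$$
Thus $\hat C_j=d\,\mathbb E_j\hat b\hat b^\top$ satisfies $\hat C_j\succeq cI$, $\operatorname{tr}\hat C_j\le Cp$ and $\operatorname{avg}_j\hat C_j\preceq CI$.

**The weights.** Put $\hat C_\alpha=\operatorname{avg}_j\alpha_j\hat C_j$. Equation (4) says that $\alpha_j\operatorname{tr}(\hat C_j\hat C_\alpha^{-1})=p$. For any $\alpha\ge0$ with average one, we have $\hat C_\alpha\succeq cI$ and $\operatorname{tr}\hat C_\alpha\le Cp$. Hence $\operatorname{tr}(\hat C_j\hat C_\alpha^{-1})\asymp p$.

Map $\alpha$ to the reciprocals of these traces, normalized to have average one. Brouwer's theorem gives a fixed point, and it has $\alpha_j\asymp1$. At this point the products $\alpha_j\operatorname{tr}(\hat C_j\hat C_\alpha^{-1})$ are equal and have average $p$, so (4) holds.

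If $\alpha'\ne\alpha$ were another solution, let $j$ maximize $\alpha'_j/\alpha_j$. Then $\hat C_{\alpha'}\prec(\alpha_j'/\alpha_j)\hat C_\alpha$, which contradicts the $j$th equation.

**Whitening.** Use these weights for a deterministic pool, and use $\alpha=\mathbf 1$ for a Gaussian pool. For a prompt from task $j$, set $u=\sqrt{d\alpha_j}\,\hat C_\alpha^{-1/2}\hat b$ and $h=u\otimes x$. The vector $x$ is independent of $(j,u)$, and
$$u\mid j,\chi\ \sim\ \mathcal N(\chi\bar u_j,\chi S_j),\qquad S_j\asymp I .\tag{5}$$
The matrices $C_j=\mathbb E_juu^\top$ satisfy $C_j\succeq\bar u_j\bar u_j^\top+cI$ and $\operatorname{avg}_jC_j=I$.

We have $\sqrt{\alpha_j}\,\phi=\mathsf Th$ with $\mathsf T\mathsf T^\top=\Sigma_\alpha\asymp I$. Let $\theta_*$ minimize $\operatorname{avg}_j\alpha_j\mathcal L(\theta;w_j)$, with minimum $s^2\asymp1$. Put $a=\mathsf T^\top(\theta-\theta_*)$ and $\xi=\sqrt{\alpha_j}(y_q-\theta_*^\top\phi)$. The weighted risk becomes
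$$L(a)=\mathbb E(\xi-h^\top a)^2=s^2+|a|^2 .$$
Since $|\theta_*|\le C$, we have $1+|\theta|^2\asymp L$ and $\mathcal L_\bullet\le CL$. The quadratic part of $\mathcal L_\bullet$ is $a^\top A_\bullet a$, where $A_\bullet\asymp I$ and $\operatorname{tr}A_\bullet=\operatorname{tr}\Sigma_\bullet\Sigma_\alpha^{-1}$.

Let $H_n$ have rows $h_1,\dots,h_n$, let $H=H_N$, and let $\boldsymbol\xi=(\xi_i)_{i\le N}$. The rows are i.i.d. and isotropic. Since $(u,x)$ has a density, they are almost surely in general position.

**Balance.** We need the estimate
$$\max_j|\operatorname{tr}C_jR-\operatorname{tr}R|\le p^{3/5}\|R\| .\tag{6}$$
For a deterministic pool we use only $R=I$, where the left side is zero by (4).

For a Gaussian pool, (6) holds w.o.p. for any symmetric $R$ that is a function of $\sum_jw_jw_j^\top$. Indeed, condition on that sum. Then $\operatorname{tr}C_jR=w_j^\top\tilde Rw_j+\text{const}$ for a fixed $\tilde R$ with $\|\tilde R\|\le C\|R\|$. The matrix with rows $w_j$ is still invariant in law under left rotations. So $w_j^\top\tilde Rw_j$ is distributed as a quadratic form of norm at most $Cd\|R\|$ in a uniform unit vector of $\mathbb R^M$. Its mean is its average over $j$, and (F3) gives (6).

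All penalties and test matrices below are functions of this sum. We condition on (6) for the matrices used, including $R=I$.

### B.2 The Two Main Estimates

Put $\varepsilon=p^{-1/400}$, $n_0=\lceil(1-\varepsilon)P\rceil$ and $q_j(v)=\operatorname{tr}C_jVV^\top$. For a fixed symmetric $A$ with $\|A\|\le C$, write $\langle A\rangle=\operatorname{tr}A/P$ and define
$$D(v)=\|VV^\top\|_F+\operatorname{avg}_j\big|q_j(v)-|v|^2\big|+\big|v^\top Av-\langle A\rangle|v|^2\big| .$$
Lemma 5(a), together with $|v|^2\le\sqrt p\,\|VV^\top\|_F$, gives
$$\operatorname{avg}_j\big\||V^\top u|^2-|v|^2\big\|_{2,j}\le CD(v).\tag{7}$$
Given $u$, the projection $h^\top v$ is $\mathcal N(0,|V^\top u|^2)$. So small $D(v)$ makes this projection nearly Gaussian.

**Proposition 1** (Near-Null Vectors). *W.o.p., simultaneously for all $v\in\mathbb R^P$,*
$$D(v)\le C\varepsilon^{1/3}\Big(|v|^2+\frac{|H_{n_0}v|^2}{\varepsilon^2P}\Big).\tag{8}$$

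Next let $0<\lambda\le P$. Let $Q$ be a quadratic polynomial with $\lambda L\le Q\le C\lambda L$ and quadratic part $a^\top Ba$. For a deterministic pool, require $B$ to be a multiple of $I$. Define $t>0$, $\bar G$, $g$ and $r$ by
$$t(1+g)=N,\qquad \bar G=(B+t)^{-1},\qquad g=\operatorname{tr}\bar G,\qquad r=\lambda(1+g).\tag{9}$$
The solution is unique by monotonicity. It satisfies $r\le2P$, $t\ge c\lambda$, $t=N-P+\operatorname{tr}B\bar G$ and $\min(Q+tL)\asymp t$.

**Proposition 2** (Penalized Training Loss). *If $r\to\infty$ and $k\le Cr$, then*
$$\min_a\{Q(a)+|\boldsymbol\xi-Ha|^2\}=(1+o_{\mathbb P}(1))\min_a\{Q(a)+tL(a)\} .$$
*Moreover, $1+\operatorname{tr}(B+H^\top H)^{-1}$ and $1+h_N^\top(B+H_{N-1}^\top H_{N-1})^{-1}h_N$ both equal $(1+g)(1+o_{\mathbb P}(1))$.*

Appendices C–E prove the two propositions. Appendices F and G deduce the theorems.

## C Adding Prompts One at a Time

In the setting of (9), put $\beta=1/(1+g)$, $B_n=B+(N-n)\beta I$ and $r_n=r+N-n$. Define
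$$G_n=(B_n+H_n^\top H_n)^{-1},\qquad G_n^-=(B_n+H_{n-1}^\top H_{n-1})^{-1},\qquad \omega_n=\frac{1+g}{1+h_n^\top G_n^-h_n}.$$
Then $G_0=\bar G$, $B_n\succeq r_n\beta I$, and
$$G_n^--G_{n-1}=\beta G_n^-G_{n-1}\preceq G_{n-1}/r_n,\qquad G_n=G_n^--\beta\omega_nG_n^-h_nh_n^\top G_n^- .\tag{10}$$
Call step $n$ *early* if $r_n\ge\varepsilon^4P=p^{1.99}$, and *late* otherwise.

**Lemma 1.** *W.o.p., every early step satisfies $|\omega_n-1|\le2p^{-1/4}$ and $\beta|\operatorname{tr}G_n-g|\le p^{-1/4}$.*

*Proof.* Put $Y_n^j=\beta\operatorname{tr}[(C_j\otimes I)G_n]$ and $\delta_n=p^{-1/3}+\max_j|Y_n^j-\beta g|$. Since $\|R_{\bar G}\|\le Cg/p$, (6) gives $\delta_0\le2p^{-1/3}$. Stop when $\delta_n$ first exceeds $p^{-1/4}$.

Condition on the past and on prompt $n$ having task $j$. Then $\beta h_n^\top G_n^-h_n$ has mean $Y_{n-1}^j+O(1/r_n)$. Its variance is at most $Cp/r_n$, by Lemma 5(a). So (F1) gives $|\omega_n-1|\le2\delta_{n-1}$ w.o.p.

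Fix $j$ and let $X_n=\beta^2h_n^\top G_n^-(C_j\otimes I)G_n^-h_n$. Its mean $\bar X_n$ given the past is at most $2/r_n$. By (10),
$$Y_n^j-Y_{n-1}^j=\bar X_n-\omega_nX_n+O(r_n^{-2}).$$
Given also the task, the mean of $X_n$ is at most $M\bar X_n$. By (F1), its moments given the past therefore satisfy $\mathbb EX_n^2\le Cp/r_n^2$ and $\|X_n\|_q\le C_qp/r_n$.

By (F4), the stopped martingales $\sum(X_l-\bar X_l)$ and $\sum\delta_{l-1}(X_l-\bar X_l)$ stay below $p^{-2/5}$ in absolute value w.o.p. A union bound over $j$ gives
$$\delta_n\le3p^{-1/3}+4\sum_{l\le n}\delta_{l-1}/r_l .$$
Gronwall's inequality yields $\delta_n\le Cp^{-1/3+4/100}<p^{-1/4}$, so stopping does not occur. Finally, $\operatorname{avg}_jY_n^j=\beta\operatorname{tr}G_n$. ∎

## D Proof of Proposition 1

Use (9) with $n_0$ prompts and $B=\lambda I$, where $\lambda=\varepsilon^2P$. Then $(\lambda+t)g=P$ and $\lambda g-n_0/(1+g)=P-n_0$. Hence $g\asymp1/\varepsilon$ and $r\asymp\varepsilon P$. All steps are early, so $G=(\lambda+H_{n_0}^\top H_{n_0})^{-1}$ has trace $\asymp1/\varepsilon$ w.o.p.

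We study a sample $v\sim\mathcal N(0,G)$. Call a vector *flat* if $1\le|v|\le p$ and $\|V\|_4\le\varepsilon^{1/4}|v|$.

**Step 1: the density on flat vectors.** Condition on $u_1,\dots,u_{n_0}$, and put $\mathsf d=\mathbb E_x\det G^{-1}$. The density of $v$ is
$$(2\pi)^{-P/2}e^{-\lambda|v|^2/2}\,\mathbb E_x\Big[(\det G^{-1})^{1/2}\prod_ie^{-(u_i^\top Vx_i)^2/2}\Big].$$
Tilting by the product leaves the $x_i$ independent centered Gaussians, with covariances at most $I$. The identity $\det(S+hh^\top)=(1+h^\top S^{-1}h)\det S$ shows that the expected determinant increases with each covariance. By Jensen's inequality, the density is at most
$$(2\pi)^{-P/2}e^{-\lambda|v|^2/2}\,\mathsf d^{1/2}\prod_i(1+|V^\top u_i|^2)^{-1/2}.\tag{11}$$

The rows are i.i.d. and isotropic. So Cauchy–Binet, the bound $t^l/l!\le e^t$ and Stirling's formula give
$$\mathbb E\,\mathsf d=\sum_{l\le n_0}\binom Pl\lambda^{P-l}\frac{n_0!}{(n_0-l)!}\le n_0!\,t^{-n_0}e^t(\lambda+t)^P\le Cp\,(1+g)^{n_0}e^{-tg}(P/g)^P .$$
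Let $\mathcal D$ be the event that $\mathsf d\le e^p\,\mathbb E\mathsf d$ and that each task occurs $(n_0/M)(1\pm p^{-2/5})$ times. It holds w.o.p., by the Markov and Chernoff inequalities.

Fix a flat $v$. Given task $j$, the variable $Y=(1+|V^\top u|^2)/(1+q_j(v))$ has mean one and is at least $p^{-4}$. Since $q_j(v)\ge c|v|^2$, Lemma 5(a) gives
$$\max_j\operatorname{Var}_jY\le C\sqrt\varepsilon,\qquad\operatorname{avg}_j\operatorname{Var}_jY\le C\varepsilon .$$
By (F1), $Y\ge1/2$ w.o.p. Taylor expansion then gives $\mathbb E_jY^{-1/2}\le1+C\operatorname{Var}_jY+1/p$.

Now average (11) over the $u_i$, given their tasks. Replacing the task counts by $n_0/M$ costs a factor $\exp(Cp^{8/5}\log p)$. So the density of $v$ on the event $\mathcal D$ satisfies
$$f(v)\le e^{C\varepsilon P}\Big(\frac{2\pi g}P\Big)^{-P/2}\exp\Big(-\frac12\Big[tg+\lambda|v|^2+n_0\operatorname{avg}_j\log\frac{1+q_j(v)}{1+g}\Big]\Big).$$
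Concavity of the logarithm gives $|v|^2\ge g+g\log(|v|^2/g)$ and $n_0\log\frac{1+q}{1+g}\ge tg\log\frac qg$. Since $tg\le P$, we obtain
$$f(v)\le e^{C\varepsilon P}\Big(\frac{2\pi e|v|^2}P\Big)^{-P/2}e^{PJ(v)/2},\qquad J(v)=-\operatorname{avg}_j\log\frac{q_j(v)}{|v|^2}\ge0 .$$
Let $\varpi$ be the uniform probability on the unit sphere. Integrating over the radius and using Stirling's formula gives, for every subset $E$ of the sphere,
$$\mathbb P(\mathcal D,\ v\text{ flat},\ v/|v|\in E)\le e^{C\varepsilon P}\int_Ee^{PJ/2}\,d\varpi .\tag{12}$$

**Step 2: the weight $e^{PJ/2}$.** Choose a constant $\eta>0$ with $C_j\succeq2\eta I$ for all $j$, and set $C_j'=(C_j-\eta I)/(1-\eta)$. These matrices average to $I$. By (6), their traces are $p+O(p^{3/5})$.

Define $q_j'$ and $J'$ from the $C_j'$. On the sphere, $q_j=\eta+(1-\eta)q_j'\ge(q_j')^{1-\eta}$. Hence $J\le(1-\eta)J'$.

Since $\eta\le q_j'\le Cp$, the sphere is covered by $\exp(Cp\log p)$ cells of the form $\{z_j\le q_j'\le(1+1/p)z_j\text{ for all }j\}$. For one cell, put $S=\operatorname{avg}_jC_j'/z_j$. Jensen's inequality along each eigenvector of $S$ gives
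$$\log\det S\ge-\operatorname{avg}_j(\operatorname{tr}C_j')\log z_j .$$
On the cell, $v^\top(S\otimes I)v\le1+1/p$. Also $\int(v^\top(S\otimes I)v)^{-P/2}d\varpi=(\det S)^{-p/2}$. The cell therefore has measure at most
$$\exp\Big(\frac P2\operatorname{avg}_j\log z_j+Cp^{8/5}\log p\Big).$$
On the cell we also have $J'\le-\operatorname{avg}_j\log z_j$. Summing over cells gives $\int e^{PJ'/2}d\varpi\le e^{\varepsilon P}$. By Hölder's inequality, the right side of (12) is at most $e^{C\varepsilon P}\varpi(E)^\eta$.

**Step 3: a rare set.** Take $E=\{\|V\|_4+D(v)>\varepsilon^{1/3}\}$. The function defining $E$ is $C$-Lipschitz on the sphere. For the task average, this follows from Cauchy–Schwarz and $\operatorname{avg}_jq_j(v)=|v|^2$.

Its mean is $O(p^{-1/4})$. Indeed, under $\varpi$ we have $\mathbb E\|V\|_4^4\le C/p$ and $\mathbb Eq_j=1+O(p^{-2/5})$, while $q_j$ and $v^\top Av$ have variance $O(1/p)$. So (F3) gives $\varpi(E)\le\exp(-c\varepsilon^{2/3}P)$.

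Let $\mathcal B$ be the set of flat vectors with direction in $E$. By Step 2 and Markov's inequality, w.o.p. the design satisfies
$$\mathbb P(v\in\mathcal B\mid H_{n_0})\le\exp(-c\varepsilon^{2/3}P),\qquad\operatorname{tr}G\asymp1/\varepsilon .$$

**Step 4: all vectors at once.** Fix such a design, and let $z^\top G^{-1}z\le\varepsilon P$. Then $|z|^2\le1/\varepsilon$. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\mathbb P(v\pm z\in\mathcal B)\le e^{\varepsilon P/2}\,\mathbb P(v\in\mathcal B)^{1/2}=o(1).$$
Since $G\preceq I/\lambda$, we have $\mathbb E\|V\|_4\le Cp^{3/4}\lambda^{-1/2}=o(1)$. Also $|v|^2$ and $v^\top z$ have variance $o(1)$. So there is a $v$ with $\|V\|_4\le1$ for which $v$, $v+z$ and $v-z$ all lie outside $\mathcal B$ and have norm $\asymp\varepsilon^{-1/2}$.

Suppose that $\|Z\|_4\le\varepsilon^{-1/5}$. Then these three vectors are flat, so their directions lie outside $E$. The function $D(v)$ is a seminorm of $vv^\top$. Therefore
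$$\|Z\|_4\le C\varepsilon^{-1/6},\qquad D(z)\le\tfrac12D(v+z)+\tfrac12D(v-z)+D(v)\le C\varepsilon^{-2/3}.$$
If instead $\|Z\|_4>\varepsilon^{-1/5}$, shrinking $z$ until equality holds contradicts the first bound. So the second bound holds whenever $z^\top G^{-1}z\le\varepsilon P$. Homogeneity gives (8). ∎

## E Proof of Proposition 2

### E.1 Late Steps

If late steps exist, then $r<\varepsilon^4P$ and $t\le k+Cr\le C\varepsilon^4P$. Hence $g\ge c\varepsilon^{-4}$, and every late $n$ exceeds $n_0$. Put $\eta_n=(\varepsilon^{1/3}+r_n^{-1/2})^{1/4}$.

Let $G$ be $G_n$ or $G_n^-$ at a late step, let $\hat g=\operatorname{tr}G$, and let $v\sim\mathcal N(0,G)$. Then $\mathbb E|H_{n_0}v|^2\le P$ and $\|G\|\le2g/r_n$. Under (8), it follows that
$$\mathbb E_vD(v)+\|G\|_F\le C\eta_n^4(\hat g+g).\tag{13}$$

**Lemma 2.** *Let $n$ be late and $G=G_n^-$. Condition on the past, and assume (8). Then*
$$\mathbb E|h_n^\top Gh_n-\hat g|\le C\eta_n^4(\hat g+g).$$
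*If $\hat g\ge g/8$, then $\mathbb P_j(\omega_n>y)\le Cy^{-10}+p^{-20}$ for all $j$ and all $y>0$.*

*Proof.* For $z\in\mathbb R^p$, put $F(z)=\mathbb E_v\big||V^\top z|^2-|v|^2\big|$. Since $\Gamma_G(z)=\mathbb E_vV^\top zz^\top V$, we have $|\operatorname{tr}\Gamma_G(z)-\hat g|\le F(z)$.

With $v'$ an independent copy of $v$, we have $\|\Gamma_G(z)\|_F^2=\mathbb E(z^\top VV'^\top z)^2$. Apply (F1), and polarize using $(v\pm v')/\sqrt2\sim\mathcal N(0,G)$. This gives
$$\|\Gamma_G(z)\|_F\le C(F(z)+\|G\|_F).$$
Given $u$, the form $h^\top Gh$ has mean $\operatorname{tr}\Gamma_G(u)$ and variance $2\|\Gamma_G(u)\|_F^2$. So (7) and (13) prove the first claim.

For $\zeta\sim\mathcal N(0,I_p)$, (F1) and (8) give $\|F(\zeta)\|_q\le C_q\mathbb E_v\|VV^\top\|_F\le C_q\varepsilon^{1/3}\hat g$. So w.o.p., $\operatorname{tr}\Gamma_G(\zeta)\ge\hat g/2$ and $\|\Gamma_G(\zeta)\|\le\hat g/40$. Lemma 5(b) now bounds the lower tail of $x^\top\Gamma_G(\zeta)x$. By (F2), the bound transfers to $h^\top Gh$ on the event $\chi\ge1/2$, which holds w.o.p. ∎

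Write $\tilde\omega=\min(\omega,p)$. In the second case of Lemma 2,
$$\mathbb E_j\tilde\omega_n^8\le C,\qquad\mathbb P(\tilde\omega_n\ne\omega_n)\le Cp^{-10}.\tag{14}$$
For $i\le n$, let $\omega_{n,i}$ be $\omega_n$ computed with rows $i$ and $n$ exchanged.

**Lemma 3.** *For late $n$, with probability at least $1-C\eta_n$,*
$$|\operatorname{tr}G_n/g-1|+|\omega_n-1|\le C\eta_n .$$
*Also $n^{-1}\sum_i\omega_{n,i}^2=O_{\mathbb P}(1)$.*

*Proof.* Write $\hat g=\operatorname{tr}G_n$, $\eta=\eta_n$ and $\omega_{n,i}=(1+g)/(1+\gamma_i)$. The Sherman–Morrison formula gives $\operatorname{tr}B_nG_n=P-n+\beta\sum_i\omega_{n,i}$. Since $\bar G=(B_n+n\beta)^{-1}$, we also have $\operatorname{tr}B_n\bar G=P-n+\beta n$.

Subtract these identities. Use (13) with $A=B_n/\langle B_n\rangle$, and note that $\bar G$ has condition number $1+O(r/N)$. We get
$$\beta\sum_i(\omega_{n,i}-1)=\langle B_n\rangle\big[\hat g-g+O(\eta^4(\hat g+g))\big].\tag{15}$$

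Call $i$ *exceptional* if $|\gamma_i-\hat g|>\eta(\hat g+g)$. Deleting a row raises $\hat g$ by at most $2g/r_n$. So by Lemma 2, each $i$ is exceptional with probability at most $C\eta^3$. By Markov's inequality, Hölder's inequality and (14), the following hold with probability $1-C\eta$:

- At most $\eta n$ indices are exceptional, and $n$ is not among them.
- If $\hat g\ge g/8$, the exceptional $\omega_{n,i}$ sum to at most $\eta n$.

Take a large constant $C_1$. If $\hat g>(1+C_1\eta)g$, the left side of (15) is negative and the right side is positive. If $\hat g<(1-C_1\eta)g$, the signs are reversed. Both cases are impossible, which proves the first claim. The second then follows from (14). ∎

### E.2 The Value Along the Sequence

Define
$$\Phi_n=\min_a\Big\{Q(a)+(N-n)\beta L(a)+\sum_{i\le n}(\xi_i-h_i^\top a)^2\Big\}.$$
We must show that $\Phi_N/\Phi_0\to1$.

Let $\Phi_n^-$ be the same minimum without the term $i=n$, attained at $a_n$. Put $e_n=\xi_n-h_n^\top a_n$ and $y_n=\beta L(a_n)/\Phi_n^-$. Since $Q\ge\lambda L$, we have $y_n\le1/r_n$. Completing squares gives
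$$\frac{\Phi_n}{\Phi_n^-}=1+y_n\omega_n\frac{e_n^2}{L(a_n)},\qquad \frac{\Phi_{n-1}}{\Phi_n^-}=1+y_n+O(r_n^{-2}).$$

At early steps set $X_n=e_n^2/L(a_n)$. At late steps set $X_n=(h_n^\top a_n)^2/|A_n^\top u_n|^2$, where $A_n$ is the matrix of $a_n$. The latter variable is $\chi^2_1$ given the past, the task and $u_n$. If $a_n=0$, use an independent $\chi^2_1$ variable. In both cases $X_n$ has mean one given the past, and
$$\log\frac{\Phi_n}{\Phi_{n-1}}=y_n(X_n-1)+O\Big(|E_n|+\frac{1+X_n^2}{r_n^2}\Big),\qquad E_n=y_n\Big(\frac{\omega_ne_n^2}{L(a_n)}-X_n\Big).\tag{16}$$

At early steps $\mathbb EX_n^2\le CM$, by (F1) applied to each task. Hence
$$\sum_n\frac{\mathbb E(1+X_n^2)}{r_n^2}\le Cp^{-0.99}+\frac Cr\to0 .$$
By Doob's inequality, the partial sums of $y_n(X_n-1)$ are uniformly $o_{\mathbb P}(1)$. By Lemma 1, the early $|E_n|$ sum to $O_{\mathbb P}(p^{-1/4}\log p)$.

For late $n$, let $\mathcal E_n$ be the event that (8) holds and
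$$\sum_{i\le n_0}\xi_i^2\le P/\varepsilon,\qquad \operatorname{tr}G_n^-\ge g/8,\qquad \tfrac12\le\Phi_{n-1}/\Phi_0\le2 .\tag{17}$$
This event depends only on the past. On it, $|H_{n_0}a_n|^2\le CP/\varepsilon$ and $\beta/\Phi_n^-\le C\beta/t=C/N$. Expanding $e_n^2$ and using (F1), (7) and (8), we get
$$\operatorname{avg}_j\|e_n^2-L(a_n)X_n\|_{2,j}\le C(D(a_n)+1+|a_n|)\le C(\varepsilon^{1/3}L(a_n)+\varepsilon^{-3}).$$

By (14), we may replace $\omega_n$ by $\tilde\omega_n$ on $\mathcal E_n$ for all late $n$, outside an event of probability $o(1)$. Lemma 3 and (14) give $\mathbb E[1_{\mathcal E_n}(\tilde\omega_n-1)^2]\le C\eta_n^{3/4}$. After this replacement, Cauchy–Schwarz gives
$$\mathbb E[1_{\mathcal E_n}|E_n|]\le C\Big(\frac{\eta_n^{3/8}}{r_n}+\frac{\varepsilon^{-3}}N\Big).$$
There are at most $\varepsilon^4P$ late steps. So these bounds sum to $O(\varepsilon^{1/32}\log p+r^{-3/64})=o(1)$.

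It remains to show that all the $\mathcal E_n$ hold, with probability tending to one. Proposition 1 gives (8), and Markov's inequality gives the first condition in (17).

For the second condition, apply Lemma 3 at the late steps $n'$ with $r_{n'}\in[2^lr,2^lr+1)$, for $l=0,1,\dots$. The failure probabilities sum to $o(1)$. Every late $n$ has such an $n'\ge n$ with $r_n\le4r_{n'}$. Then $B_n\preceq4B_{n'}$, so $G_n^-\succeq G_{n'}/4$.

The third condition now follows by induction on $n$ from (16). Hence $\Phi_N/\Phi_0\to1$ in probability. The last assertion of Proposition 2 follows from Lemma 1 or Lemma 3 at $n=N$. ∎

## F Asymptotic Risk: Proof of Theorem 1

In this appendix the pool is Gaussian, so $L=\mathcal L_{\rm ID}$.

**Lemma 4** (Ridge Risk). *Let $Q=\lambda Q_0$ with $Q_0\asymp L$ and $\lambda\le P$. Suppose that $r\to\infty$ and $k\le Cr$. Let $\hat a_\lambda$ minimize $Q+|\boldsymbol\xi-Ha|^2$, and let $\bar a$ minimize $Q+tL$. Then*
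$$\mathcal L_\bullet(\hat a_\lambda)=\mathcal L_\bullet(\bar a)+L(\bar a)\frac{t\operatorname{tr}A_\bullet\bar G^2}{1+\operatorname{tr}B\bar G^2}+o_{\mathbb P}(t/\lambda).\tag{18}$$

*Proof.* Replace $Q$ by $Q+z\lambda\mathcal L_\bullet$, with $|z|\le c$. Let $\Phi(z)$ and $\bar\Phi(z)$ be the two minima in Proposition 2. Differentiating (9) gives
$$\frac{t'}t=\frac{\lambda\operatorname{tr}A_\bullet\bar G^2}{1+\operatorname{tr}B\bar G^2}=O(1).$$
So Proposition 2 applies for each fixed $z$, after adjusting $\lambda$ by a constant factor.

We have $\bar G\asymp I/t$ and $\bar G'=-\bar G(\lambda A_\bullet+t')\bar G$. It follows that $\|\bar G'\|\le C/t$, $|t''|\le Ct$ and $|\bar a|+|\bar a'|\le C$. Since $\bar\Phi'=\lambda\mathcal L_\bullet(\bar a)+t'L(\bar a)$, we get $|\bar\Phi''|\le Ct$.

Finally, $\Phi(z)\le\Phi(0)+z\lambda\mathcal L_\bullet(\hat a_\lambda)$. Using both signs of $z$ gives
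$$|\lambda\mathcal L_\bullet(\hat a_\lambda)-\bar\Phi'(0)|\le C|z|t+o_{\mathbb P}(t).$$
Let $z\to0$. ∎

### F.1 Overparameterized Regime

Take $Q_0=1+|\theta|^2$. Since $\operatorname{tr}B\bar G=t+k$, we have $r\ge ck$ and $t/\lambda\le CP/k$.

At fixed $d$, let $\lambda\downarrow0$. Then $\hat a_\lambda$ tends to the minimum-norm interpolator, $\lambda/t\to\kappa$, and the main terms of (18) tend to $\mathcal R_\bullet$. Moreover $\kappa\asymp k/P$, so $\mathcal R_\bullet\asymp P/k$.

Choose a deterministic sequence $\lambda_d$ so small that both approximation errors vanish in probability. Lemma 4 then proves the claim.

The same limit in Proposition 2 with $Q=\lambda L$ gives a fact needed in App. G. For either kind of pool, if $P-N=k\to\infty$, then
$$\min\{L(a):Ha=\boldsymbol\xi\}=(1+o_{\mathbb P}(1))\,s^2P/k .\tag{19}$$

### F.2 Underparameterized Regime

Take $Q_0=L$ and $\lambda=\ell k^2/P$, with $\ell>0$ small and fixed. Then $k\le t\le(1+\ell)k$ and $r\asymp\ell k$. The main terms of (18) equal $\mathcal R_\bullet(1+O(\ell))$, where
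$$\mathcal R_\bullet=\mathcal L_\bullet(\theta_*)+s^2\operatorname{tr}A_\bullet/k\asymp P/k .$$
Now let $\ell\to0$ slowly enough that the conclusions of Proposition 2 persist and $\mathcal L_\bullet(\hat a_\lambda)/\mathcal R_\bullet\to1$. Since $\sqrt{\mathcal L_\bullet}$ is $C$-Lipschitz, it suffices to prove
$$|\hat a_\lambda-\hat a_0|^2=o_{\mathbb P}(N/k).\tag{20}$$

Let $\mathbf r(\lambda)=\boldsymbol\xi-H\hat a_\lambda$, and let $e_i(\lambda)$ be the leave-one-out residual. Then $\mathbf r_i=\pi_ie_i$, where
$$\pi_i(\lambda)=\frac1{1+h_i^\top(\lambda+H_{-i}^\top H_{-i})^{-1}h_i},\qquad \sum_i\pi_i(\lambda)=k+\lambda\operatorname{tr}(\lambda+H^\top H)^{-1}.$$
We use the fact that exchangeable $X_i\ge0$ satisfy $X_1=O_{\mathbb P}(1)\cdot N^{-1}\sum_iX_i$.

The differences $\pi_i(\lambda)-\pi_i(0)$ are nonnegative and sum to $o_{\mathbb P}(k)$. So by Proposition 2, both $\pi_1(\lambda)$ and $\pi_1(0)$ equal $(k/N)(1+o_{\mathbb P}(1))$.

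Proposition 2 also gives $|\mathbf r(0)|^2=O_{\mathbb P}(k)$. Hence $e_1(0)^2=O_{\mathbb P}(N/k)$. By Lemma 5(c), the least-squares vector fitted without prompt 1 has squared norm $O_{\mathbb P}(N/k)$. Applying this with $N+1$ prompts gives $|\hat a_0|^2=O_{\mathbb P}(N/k)$.

By Pythagoras and the optimality of $\hat a_\lambda$,
$$|\mathbf r(\lambda)-\mathbf r(0)|^2=|\mathbf r(\lambda)|^2-|\mathbf r(0)|^2\le\lambda|\hat a_0|^2=o_{\mathbb P}(k).$$
Therefore $(e_1(\lambda)-e_1(0))^2=o_{\mathbb P}(N/k)$. Lemma 5(c) gives (20) for the fits without prompt 1. Running the argument with one more prompt and the same $\lambda$ proves (20).

### F.3 Averaging over Feature Subsets

Let $k\ge cP$. The convergence above holds along every sequence of subsets, so it is uniform in $\mathcal S$. By uniform integrability, it suffices to bound $\mathbb E[L(\hat a)^2;\mathcal A]$ uniformly in $\mathcal S$, for a single event $\mathcal A$ of probability $1-o(1)$.

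With probability $1-o(1)$, every prompt has $\chi\ge1/2$, $|\hat w|^2\le C/d$ and $|x_q|^2\le C$, and the query labels satisfy $|\mathbf y|^2\le CP$. Then $|u_i|^2,|x_i|^2\le Cp$ for all $\mathcal S$. We work on this event.

**Case $N>P$.** Suppose that $|Hv_0|\le\delta\sqrt P$ for a unit vector $v_0$, where $\delta$ is a small constant. We have $\|H\|_F^2\le CP^2$. By Jensen's inequality, $e^{-|Hv|^2/2}$ has average at least $e^{-CP}$ on the unit ball around $v_0/\delta$.

This ball lies in the shell $1/(2\delta)\le|v|\le2/\delta$. Integrate Lemma 5(c) over the shell and apply Markov's inequality. The probability that such a $v_0$ exists is at most
$$e^{CP}(2/\delta)^P(C\delta\log(1/\delta))^N\le e^{-P}.$$
A union bound over at most $2^d$ subsets gives $\|H^+\|\le C/\sqrt P$ for all of them. Hence $L(\hat a)\le C$.

**Case $N<P$.** Let $L_n$ be the minimum of $L$ over interpolators of the first $n$ prompts. Then $L(\hat a)\le CL_N$ and
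$$L_n=L_{n-1}+e^2/(h_n^\top\Pi h_n).$$
Here $\Pi$ projects onto $\ker H_{n-1}$, and $e$ is the error of the previous minimizer on prompt $n$.

Since $R_\Pi\preceq pI$ and $\operatorname{tr}R_\Pi\ge cP$, at least $c'p$ eigenvalues of $R_\Pi$ exceed $c'p$. By (5), $\mathbb P(u_n^\top R_\Pi u_n\le\delta P,\ \chi\ge1/2)\le(C\delta)^{c'p/2}$. For small $\delta$, a union bound excludes this event for all $n$ and $\mathcal S$.

When $u_n^\top R_\Pi u_n>\delta P$ and $|u_n|^2\le Cp$, Lemma 5(b) gives $\mathbb E_x(h_n^\top\Pi h_n)^{-4}\le CP^{-4}$. Given the task and $u_n$, the error $e$ is a centered Gaussian. Given only the past, $\mathbb Ee^2=L_{n-1}$ and $\mathbb Ee^4\le CML_{n-1}^2$. Restricted to these events, the second moment of $L_n$ therefore grows by a factor of at most $1+C/P$ per step. It stays bounded. ∎

## G The Peak: Proof of Theorems 2 and 3

Fix $k$, and condition on the pool. This appendix uses (6) only for $R=I$. Let $\hat a$ correspond to $\hat\theta$. We show that
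$$|\hat a|^2/(s^2P)\Rightarrow1/\chi^2_{k+1}.\tag{21}$$
This suffices. Indeed, $|H\hat a|^2\le C|\boldsymbol\xi|^2=O_{\mathbb P}(P)$, so (8) with $A=A_\bullet$ gives $\mathcal L_\bullet(\hat a)=\langle A_\bullet\rangle|\hat a|^2+o_{\mathbb P}(P)$. Since $\Lambda_\bullet(\alpha)=s^2P\langle A_\bullet\rangle$, (3) follows.

### G.1 Reduction to a Small Gaussian Problem

Let $m=\lfloor\log p\rfloor$, $n=P-m$ and $m'=N-n=m\pm k$. Let $a^0$ be the shortest interpolator of the first $n$ prompts. By (19), $|a^0|^2=(1+o_{\mathbb P}(1))s^2P/m$.

Let $\mathsf V$ have orthonormal columns spanning $\ker H_n$. The interpolators of the first $n$ prompts are
$$a(z)=a^0+|a^0|\,\mathsf Vz,\qquad |a(z)|^2=|a^0|^2(1+|z|^2).\tag{22}$$
On the remaining prompts $(H',\boldsymbol\xi')$, the residual of $a(z)$ is $|a^0|(\mathbf e-Wz)$. Here $W=H'\mathsf V$ and $\mathbf e=(\boldsymbol\xi'-H'a^0)/|a^0|$.

By (8), with probability tending to one, every unit vector in the span of $a^0$ and $\mathsf V$ has $D\le C\varepsilon^{1/3}$. Condition on the first $n$ prompts and on the remaining tasks and vectors $u_i$. The rows of $H'[\mathsf V,-a^0/|a^0|]$ are then independent centered Gaussians.

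By (7) and polarization, each entry of their covariance matrices differs from that of $I$ by at most $C\varepsilon^{1/3}$ in mean. Recall that $\|S^{1/2}-I\|_F\le\|S-I\|_F$ for $S\succeq0$. So there is a standard Gaussian matrix $[W_0,\mathbf e_0]$, independent of the tasks, such that
$$\|[W,\mathbf e]-[W_0,\mathbf e_0]\|=O_{\mathbb P}(p^{-c}).$$

By (F5), $|W_0^+\mathbf e_0|^2/m\Rightarrow1/\chi^2_{k+1}$. By Lemma 5(d), $\|W_0^+\|_F^2=O_{\mathbb P}(m)$. The perturbation is therefore negligible, and
$$|W^+\mathbf e|^2/m\Rightarrow1/\chi^2_{k+1}.\tag{23}$$

### G.2 The Case $N\le P$

The shortest interpolator of all prompts is $a(W^+\mathbf e)$. By (22) and (23), it satisfies (21).

The estimator minimizes $|\theta|^2$ rather than $|a|^2$. Apply (8) with $A=(\mathsf T^\top\mathsf T)^{-1}$. Uniformly over all interpolators, it gives $|\theta|^2=\langle A\rangle|a|^2(1+o_{\mathbb P}(1))$. So the two minimizers have asymptotically equal norms $|a|$, and (21) follows.

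### G.3 The Case $N>P$

Let $\Omega\asymp I$ be diagonal, with the weight $\alpha_j$ of each prompt's task as its entry. The estimator minimizes $|\Omega^{-1/2}(\boldsymbol\xi-Ha)|$. Let $a^\circ=a(z^\circ)$ minimize the same loss among interpolators of the first $n$ prompts.

**The constrained solution satisfies (21).** As in App. G.1, we may replace $(W,\mathbf e)$ by $(W_0,\mathbf e_0)$. Let $U_0$ be an orthonormal basis of $\ker W_0^\top$, and let $\Omega'$ be the last $m'\times m'$ block of $\Omega$. The normal equations give
$$W_0^+\mathbf e_0-z^\circ=W_0^+\Omega'U_0\,(U_0^\top\Omega'U_0)^{-1}U_0^\top\mathbf e_0 .$$
Given its range and its singular values, the left singular vectors of $W_0$ are uniformly oriented in that range. So $\|W_0^+\Omega'U_0\|_F^2$ has conditional mean at most $Ck\|W_0^+\|_F^2/m$. The displayed difference is thus $O_{\mathbb P}(1)$. By (22) and (23), $a^\circ$ satisfies (21).

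**Three bounds.** Put $\tilde H=\Omega^{-1/2}H$ and $\tilde{\boldsymbol\xi}=\Omega^{-1/2}\boldsymbol\xi$. Let $U\in\mathbb R^{N\times k}$ be an orthonormal basis of $\ker\tilde H^\top$, with rows $U_i^\top$. We claim that
$$|U^\top\tilde{\boldsymbol\xi}|=O_{\mathbb P}(1),\qquad \frac1N\sum_i(N|U_i|^2)^2=O_{\mathbb P}(1),\qquad \|\tilde H^+\|_F^2=O_{\mathbb P}(N).\tag{24}$$
The first quantity is the norm of the least-squares residual. Also $|U_i|^2$ is the quantity $\pi_i(0)$ of App. F.2, computed for $\tilde H$. Removing $\Omega$ therefore changes all three quantities by bounded factors only, and we may take $\Omega=I$ in proving (24).

Use $Q=\lambda L$ with $\lambda=\ell^2/P$, where $\ell\to\infty$ slowly. Then $t\sim r\sim\ell$. Proposition 2 bounds the squared residual by $O_{\mathbb P}(\ell)$. Since $N\pi_i(0)\le N\pi_i(\lambda)=t\omega_{N,i}$, Lemma 3 bounds the second quantity by $O_{\mathbb P}(\ell^2)$. As $\ell$ may diverge arbitrarily slowly, both quantities are $O_{\mathbb P}(1)$.

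For the third bound, App. G.2 with $k=0$ gives $|H_P^{-1}(\xi_i)_{i\le P}|^2=O_{\mathbb P}(P)$. Each $\xi_i$ contains independent Gaussian query noise of variance at least $c$. By Lemma 5(d), $\|H_P^{-1}\|_F^2=O_{\mathbb P}(P)$. Adding rows decreases $\operatorname{tr}(H^\top H)^{-1}$, so (24) follows.

**Removing the constraint.** Let $\mathcal J$ index the last $m'$ prompts. The residual $\tilde{\boldsymbol\xi}-\tilde Ha^\circ$ is the shortest vector supported on $\mathcal J$ whose image under $U^\top$ is $U^\top\tilde{\boldsymbol\xi}$. Let $f_i$ be the columns of $\tilde H^+$, and put $Y_i=Nf_iU_i^\top$. Applying $\tilde H^+$ to this residual gives
$$\hat a-a^\circ=\Big(\frac1{m'}\sum_{i\in\mathcal J}Y_i\Big)\Big(\frac1{m'}\sum_{i\in\mathcal J}NU_iU_i^\top\Big)^{-1}U^\top\tilde{\boldsymbol\xi}.$$
By exchangeability, we may take $\mathcal J$ to be a uniform subset of size $m'$, independent of the data. The second average then has mean $I$. By (24), its conditional variance is $O_{\mathbb P}(1/m)$.

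The first average has mean $\tilde H^+U=0$. By Hölder's inequality and (24),
$$b:=\Big(\frac1N\sum_i\|Y_i\|_F^{4/3}\Big)^{3/4}=O_{\mathbb P}(\sqrt N).$$
Truncate the $Y_i$ at norm $m^{3/4}b$. Bound the centered truncated part by its variance, and the centered remainder by its first moment. The first average then has conditional mean norm at most $Cbm^{-1/4}$.

Hence $|\hat a-a^\circ|=o_{\mathbb P}(\sqrt P)$, and (21) follows. ∎

## H Helper Lemmas

We use five standard facts.

- **(F1) Gaussian hypercontractivity.** A polynomial $Y$ of bounded degree in Gaussian variables satisfies $\|Y\|_q\le C_q\|Y\|_1$. Hence $|Y|\le p^\delta\|Y\|_2$ w.o.p., for each $\delta>0$. Given the task, the entries of $u$ and $h$, and the variable $\xi$, are such polynomials.
- **(F2) Anderson's inequality.** Adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set. By (5), given $j$ and a value $\chi\ge1/2$, the vector $u$ is distributed as $c\zeta$ plus an independent vector, where $\zeta\sim\mathcal N(0,I_p)$.
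- **(F3) Lévy's inequality.** A 1-Lipschitz function on the unit sphere of $\mathbb R^n$ deviates from its mean by more than $y$ with probability at most $2e^{-cny^2}$.
- **(F4) Burkholder–Rosenthal inequality.** For martingale differences $d_l$ and $q\ge2$,
$$\Big\|\max_n\Big|\sum_{l\le n}d_l\Big|\Big\|_q\le C_q\Big\|\Big(\sum_l\mathbb E[d_l^2\mid\text{past}]\Big)^{1/2}\Big\|_q+C_q\Big(\sum_l\|d_l\|_q^q\Big)^{1/q}.$$
- **(F5) Inverse Wishart law** (from Muirhead, 1982, Theorem 3.2.12). Let $W_0\in\mathbb R^{m'\times m}$ and $\mathbf e_0\in\mathbb R^{m'}$ be independent and standard Gaussian. Then $|W_0^+\mathbf e_0|^2\sim\chi^2_{\min(m,m')}/\chi^2_{|m-m'|+1}$, with independent numerator and denominator.

**Lemma 5.** *The following bounds hold.*

*(a) For $R\succeq0$ and $G\succeq0$, with $g_j=\mathbb E_jh^\top Gh$,*
$$\operatorname{Var}_j(u^\top Ru)\le C\big(\|R\|_F^2+|R\bar u_j|^2+(\operatorname{tr}C_jR)^2/p\big),\qquad \operatorname{Var}_j(h^\top Gh)\le C\big(p\|G\|g_j+g_j^2/p\big).$$

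*(b) If $\Gamma\succeq0$ is nonzero and $\|\Gamma\|\le\operatorname{tr}\Gamma/20$, then $\mathbb P(x^\top\Gamma x\le\operatorname{tr}\Gamma/y)\le Cy^{-10}$.*

*(c) For fixed $v\neq0$, $\mathbb E[e^{-(h^\top v)^2/2};\chi\ge1/2]\le C\log(2+|v|)/|v|$. Consequently, if $v$ is independent of $h$ and $h^\top v=O_{\mathbb P}(b)$, then $|v|=O_{\mathbb P}(b)$. The same holds with $o_{\mathbb P}$.*

*(d) Let $\zeta$ be standard Gaussian and independent of $(F,z)$. If $|F\zeta+z|=O_{\mathbb P}(b)$, then $\|F\|_F=O_{\mathbb P}(b)$.*

*Proof.* (a) By (5), given $\chi$, the variance of $u^\top Ru$ is at most $C(\chi^2\|R\|_F^2+\chi^3|R\bar u_j|^2)$. Its conditional mean is $\chi^2\bar u_j^\top R\bar u_j+\chi\operatorname{tr}S_jR$, which has variance at most $C(\operatorname{tr}C_jR)^2/T$. This proves the first bound.

Given $u$, the variance of $h^\top Gh$ is at most $2\|G\||u|^2u^\top R_Gu$. By (F1), this has mean at most $Cp\|G\|g_j$. For the variance of the conditional mean, apply the first bound to $R=R_G$ and use $\|R\|_F^2+|R\bar u_j|^2\le C\|R\|\operatorname{tr}C_jR$.

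(b) Concavity of the logarithm gives
$$\mathbb Ee^{-s\,x^\top\Gamma x}=\det(I+2s\Gamma)^{-1/2}\le(1+s\operatorname{tr}\Gamma/10)^{-10}.$$
Apply Markov's inequality with $s=y/\operatorname{tr}\Gamma$.

(c) Integrate over $x$, then use (F2) and Jensen's inequality. The expectation is at most
$$\mathbb E(1+c|V^\top\zeta|^2)^{-1/2}\le\mathbb E(1+c|v|^2\zeta_1^2)^{-1/2}\le C\log(2+|v|)/|v| .$$
The consequence follows by conditioning on $v$ and rescaling.

(d) By (F2), given $(F,z)$,
$$\mathbb Ee^{-|F\zeta+z|^2/(2b^2)}\le\det(I+F^\top F/b^2)^{-1/2}\le(1+\|F\|_F^2/b^2)^{-1/2}.$$
So $|F\zeta+z|/b$ cannot be tight unless $\|F\|_F/b$ is. ∎
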